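# PPO in RKHS without Coverage or Entropy Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study proximal policy optimization (PPO) with a kernel temporal-difference (TD) critic in a discounted MDP with $A$ actions and horizon $H=(1-\gamma)^{-1}$. We assume only that the reward lies in a reproducing kernel Hilbert space (RKHS) and that the transition operator maps bounded functions into it, with norm at most $R$. We prove that this assumption already supplies the coverage that earlier analyses postulate:

(i) Short, uniformly random rollouts from any initial distribution cover every policy.

(ii) If visited states can be revisited, then $\mathrm{poly}(R,A)$ restart states give coverage with a polynomial constant that does not depend on $H$.

With such restarts and a clipped critic, the last policy is $\varepsilon$-optimal after $\mathrm{poly}(R,A)\,H^8\varepsilon^{-4}$ samples, in polynomial time, for **every** bounded kernel. Under an entropy bound with exponent $\beta$, the count falls to $\tilde O(H^4\varepsilon^{-2}(H^2/\varepsilon)^{2\beta})$. Lower bounds for Sobolev kernels and for a worst-case kernel match in $\varepsilon$ and are within one factor of $H$.

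## 1 Introduction

Natural policy gradient (NPG; Kakade, 2001) and PPO (Schulman et al., 2017) alternate between estimating action values and taking a KL-proximal step. Their global guarantees usually rest on two further hypotheses. The data must cover the states that a good policy visits, and the function class must be small.

Zou et al. (2025) analyze this scheme in an RKHS under both hypotheses. Their Corollary 13 bounds the gap of the best of $k$ policies by $O_p(k^{-1/2})$. It requires:

- densities bounded above and below;
- an entropy bound on the RKHS;
- the inequality $P(\cdot|s,a)\le c^2\mu_0$ with $c\gamma<1$, which forces every transition law to be within $1-\gamma^2$ of the sampling distribution $\mu_0$ in total variation.

Their batch sizes grow with the RKHS norm of the policy. Even if that norm stays bounded, accuracy $\varepsilon$ costs $\varepsilon^{-8m/(2m-d)}$ samples for Sobolev smoothness $m$ in dimension $d$. For the neural tangent kernel (NTK) it costs $\varepsilon^{-2d-2}$.

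In this paper, we remove these three conditions and weaken the remaining assumption on the transitions. Our main contributions are:

- **Coverage follows from the RKHS assumption.** Random play covers all policies, with a constant exponential in $R^2A^2$ (Theorem 4). A small set of restart states makes the constant polynomial (Theorem 5). The size of this set is controlled by Grothendieck's inequality and does not depend on the spectrum of the kernel.
- **A clipped kernel TD critic.** Clipping keeps estimation errors from accumulating in the Bellman residual (Theorem 6 and Lemma 7). No norm of the policy appears.
- **Optimal dependence on $\varepsilon$.** The last iterate needs $O(\varepsilon^{-2-d/m})$ samples for Sobolev kernels and $O(\varepsilon^{-4})$ for any bounded kernel (Theorem 10). Neither exponent can be lowered (Theorem 11).

We treat finite action sets, as do the tabular, Sobolev and NTK results of Zou et al. A factor $H$ remains between our upper and lower bounds, and the polynomial in $R$ and $A$ is not optimized.

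## 2 Related Studies

Kernel methods for value estimation were analyzed by Farahmand et al. (2016) and Duan et al. (2024). For control under a coverage assumption, Long et al. (2022) obtain a dimension-free rate $n^{-1/4}$ with fitted Q-iteration. Long and Han (2022) exhibit a curse of dimensionality when the reachable distributions are unrestricted.

Without coverage, guarantees for general kernels depend on the information gain. This is so for Yang et al. (2020), whose model assumption we adopt in discounted form, and for Yeh et al. (2023), who use a generative model. These bounds deteriorate with the dimension and are vacuous when the information gain is linear.

Hu and Simchi-Levi (2026) determine the minimax regret exponent for Sobolev kernels with continuous actions. Setting their action dimension formally to zero gives our exponent $2+d/m$. They assume transition densities that are bounded with respect to Lebesgue measure, and their algorithm searches a version space. A dominating measure also underlies the coverability results of Xie et al. (2023) and Mhammedi et al. (2024). Golowich et al. (2024) give a polynomial-time algorithm for $\ell_1$-bounded linear MDPs. To our knowledge, no polynomial bound was known for arbitrary kernels under Assumption 1 alone.

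Several of our tools are borrowed. Growing a core set of restart states comes from Yin et al. (2022), where its size scales with the feature dimension. Estimating truncated differences of successive value functions comes from the tabular method of Jin et al. (2024). Geometrically increasing NPG steps appear in Xiao (2022), and mirror descent with a TD critic in Li et al. (2025). Our lower bound combines the construction of Azar et al. (2013) with Assouad's method.

## 3 Preliminaries

***Markov Decision Process.*** The state space $\mathcal S$ is measurable, the action set $\mathcal A$ has $A$ elements, and $z=(s,a)$. Rewards satisfy $0\le r\le1$, and $H=(1-\gamma)^{-1}$. For bounded measurable $v$, put
$$Pv(z)=\int v(s')P(ds'|z),\qquad \mathcal Tv(s)=\max_a\,(r+\gamma Pv)(s,a),\qquad \mathcal T^\pi v(s)=\langle\pi(\cdot|s),(r+\gamma Pv)(s,\cdot)\rangle .$$
Let $U$ be the state transition kernel under uniformly random actions. For $v\ge0$,
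$$Pv(s,a)\le A\,Uv(s).\tag{1}$$
Given an arbitrary initial distribution $\mu_0$, the objective is $\mathcal R[\pi]=\int V^\pi d\mu_0$. Policies are stationary, and $\pi^*$ is optimal.

The learner can start episodes from $\mu_0$ and end them at any time. A learner *with resets* can also return to any state it has seen. Each draw from $\mu_0$ and each transition counts as one sample.

***RKHS.*** Let $K$ be a measurable kernel on $\mathcal S\times\mathcal A$ with $K(z,z)\le1$ and separable RKHS $\mathcal H$. Write $K_z=K(z,\cdot)$. Thus $\|g\|_\infty\le\|g\|_{\mathcal H}$.

**Assumption 1.** For a known $R$, we have $\|r\|_{\mathcal H}\le R$ and $\|Pv\|_{\mathcal H}\le R\|v\|_\infty$ for all bounded measurable $v$.

Zou et al. assume that each density $P(s'|\cdot)$ has bounded RKHS norm. Integrating over their compact state space gives Assumption 1. The converse fails, even if the reference measure may be chosen freely. For example, take $K=(1+\mathbf 1\{s=s'\})/2$. Let each of $J$ states return to itself with probability $J^{-1/2}$ and otherwise move to a common sink. Then Assumption 1 holds with $R=O(1)$, but any measure dominating all transitions has mass at least $\sqrt J$.

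Both assumptions force $1=P1\in\mathcal H$, so $R\ge1$. This excludes the one continuous-action example of Zou et al., the Gaussian kernel on a cube (Steinwart and Christmann, 2008, Corollary 4.44).

***Effective Dimension.*** For a distribution $\sigma$ on $\mathcal S\times\mathcal A$, let $\Sigma_\sigma=\mathbb E_\sigma[K_z\otimes K_z]$. For $0<\lambda\le1$, define
$$\mathcal D(\lambda)=\max\Big\{1,\ \sup_\sigma\operatorname{tr}\big(\Sigma_\sigma(\Sigma_\sigma+\lambda)^{-1}\big)\Big\}.$$

**Lemma 2.** For every kernel, $\mathcal D(\lambda)\le1/\lambda$, and $\mathcal D(\lambda/c)\le c\,\mathcal D(\lambda)$ for $c\ge1$. Suppose the unit ball of $\mathcal H$ has $L_\infty$ entropy $O(\delta^{-2\beta}|\log\delta|^{2\kappa})$ for $\delta\le1/2$, with $0\le\beta<1$ and $\kappa\ge0$. Then $\mathcal D(\lambda)=O(\lambda^{-\beta}\log^{2\kappa}(e/\lambda))$.

The entropy condition is Assumption 5 of Zou et al. For us it is optional and only improves the rate. Sobolev spaces of order $m>d/2$ on $[0,1]^d$ have $\beta=d/(2m)$ and $\kappa=0$.

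## 4 Policy Evaluation

We first construct the distribution from which the critic samples. We then define the critic and bound its error.

### 4.1 Sampling Distribution

Write $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm.

**Definition 3.** Let $\mathcal G\subseteq\mathcal S$ and $T=\inf\{t:s_t\notin\mathcal G\}$. A distribution $\mu$ *covers* with constant $\mathsf C\ge1$ on $\mathcal G$ if, for every policy $\pi$ and every bounded measurable $e\ge0$,
$$\mathbb E^\pi_{\mu_0}\sum_{t\le T}\gamma^te(s_t)\le H\,\mathsf C\,\|e\|_\mu .$$

For $\mathcal G=\mathcal S$ this is the familiar $L_2$ bound on occupancy ratios. For a distribution $\nu$, let
$$\mu_\nu=\sum_{t\ge0}2^{-t-1}\,\nu U^t .$$
To sample from $\mu_\nu$, start from $\nu$ and act at random until a fair coin lands heads. This takes one transition on average.

**Theorem 4.** Under Assumption 1, $\mu_{\mu_0}$ covers on $\mathcal S$ with constant $\mathsf C=3(10HA)^{2^{14}R^2A^2}$.

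The constant depends on neither the kernel nor $\mu_0$. Some exponential dependence is unavoidable for random play. Under the kernel $(1+\mathbf 1\{z=z'\})/2$, a combination lock of length $L$ has $R=O(\sqrt L)$, and a random attempt opens it with probability $A^{-L}$.

Resets remove the exponential. Define
$$\phi(s)=\frac1A\sum_aK_{(s,a)},\qquad \psi(s)=\int\phi(s')\,U(ds'|s),$$
so that
$$Uv(s)=\langle\phi(s),Pv\rangle_{\mathcal H},\qquad U^2v(s)=\langle\psi(s),Pv\rangle_{\mathcal H}.\tag{2}$$
The vectors $\phi(s)$ can have infinitely many well-separated directions. We show that at any fixed resolution the vectors $\psi(s)$ have only boundedly many, and that a fixed resolution is enough.

**Algorithm 1 (restart states).** Set $\tau=1/(48RA^6)$ and $N_0=8R^2/\tau^2$. Start with an empty list of pairs $(x_i,\hat\psi_i)$. Repeat the following for at most $N_0+1$ rounds, where $N$ is the current length of the list.

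1. Put $\nu=(\mu_0+\sum_{i\le N}\delta_{x_i})/(N+1)$, $\mu=\mu_\nu$ and $\Gamma=\tau^2I+\sum_{i\le N}\hat\psi_i\otimes\hat\psi_i$.
2. Draw $n_1$ states from $\mu$. For each such state $s$, let $\hat\psi(s)$ be the average of $\phi$ over $\ell$ independent draws from $U(\cdot|s)$.
3. If $\langle\hat\psi(s),\Gamma^{-1}\hat\psi(s)\rangle_{\mathcal H}\le1$ for all these states, stop. Otherwise append one violating pair $(s,\hat\psi(s))$.

Return the last $\mu$.

**Theorem 5.** Let Assumption 1 hold and let $p\in(0,1)$. For suitable $n_1$ and $\ell$, Algorithm 1 uses $\mathrm{poly}(R,A)\,p^{-1}\log(2/p)$ samples in expectation. With probability at least $0.98$, its output covers with constant
$$\mathsf C=25A^3\sqrt{N_0+1}=O(R^2A^9)$$
on a set $\mathcal G$ with $\mu(\mathcal G^c)\le p$.

### 4.2 Kernel Temporal-Difference Learning

Let $\sigma=\mu\otimes\mathrm{Unif}(\mathcal A)$. From $n_{\rm pre}$ draws of $\sigma$, form the empirical covariance $\hat\Sigma$ and the preconditioner $\hat\Lambda=\hat\Sigma+\lambda I$. Set $f_{-1}=0$ and $v_{-1}=0$.

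At step $k\ge0$, draw $n^{(k)}$ fresh transitions $(z_i,s_i')$ with $z_i\sim\sigma$, and update
$$f_k=f_{k-1}+\frac1{n^{(k)}}\sum_iy_i\,\hat\Lambda^{-1}K_{z_i},\qquad y_i=\begin{cases}r(z_i),&k=0,\\ \gamma\,(v_{k-1}-v_{k-2})(s_i'),&k\ge1.\end{cases}\tag{3}$$
The label $y_i$ is the change in the TD target since the previous step. Given a proposed value function $w_k$, computed from the data so far, set
$$v_k=v_{k-1}+\operatorname{clip}_{[-\gamma^k,\gamma^k]}(w_k-v_{k-1}).\tag{4}$$
Hence $|y_i|\le\gamma^k$ and $|v_k|\le H$.

### 4.3 Convergence Analysis of Kernel TD

For a run with steps $0,\dots,k^*$, define the error envelope
$$\xi(s)=\max_{k\le k^*}\max_a\big|f_k-r-\gamma Pv_{k-1}\big|(s,a).$$

**Theorem 6.** Let Assumption 1 hold, and let $\eta\in(0,1)$. Choose
$$\lambda=\frac{\eta^2}{36AR^2H^2},\qquad D\ge\mathcal D(\lambda),\qquad n_{\rm pre}=\Big\lceil\frac{200D}\lambda\Big\rceil,\qquad n^{(k)}=\Big\lceil\frac{3200AHD}{\eta^2}\,\gamma^k\Big\rceil.$$
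Then $\|\xi\|_\mu\le\eta$ with probability at least $0.96$. The total number of draws from $\sigma$ is $O(AR^2H^2D/\eta^2+k^*)$.

The next lemma shows that clipping turns an error envelope into a Bellman residual of the same size.

**Lemma 7.** Let $\mathcal B$ be $\mathcal T$ or $\mathcal T^\pi$. If $|w_k-\mathcal Bv_{k-1}|\le\chi$ pointwise for all $k\le k^*$, then
$$|\mathcal Bv_{k-1}-v_{k-1}|\le\gamma^k+\chi\qquad\text{for all }k\le k^*.$$

**Lemma 8.** Suppose $\mu$ covers with constant $\mathsf C$ on $\mathcal G$. Let $|v|\le H$, let $e\ge0$ be bounded, and fix a sign. If $\pm(\mathcal T^\pi v-v)\le e$, then
$$\int\big(\pm(V^\pi-v)\big)_+\,d\mu_0\le H\mathsf C\Big(\|e\|_\mu+2H\sqrt{\mu(\mathcal G^c)}\Big).$$

To evaluate a fixed policy, take $w_k=\langle\pi,f_k\rangle$. Lemma 7 applies with $\chi=\xi$, and Lemma 8 then bounds $\|v_{k^*-1}-V^\pi\|_{L_1(\mu_0)}$. No condition such as $c\gamma<1$ is needed.

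## 5 Policy Improvement

### 5.1 Natural Policy Gradient in RKHS

The actor maximizes $\Delta_k\langle\pi,f_k\rangle-\mathrm{KL}(\pi\|\pi^k)$ at each state, once per critic step.

**Algorithm 2 (NPG with a clipped kernel critic).** Let $\pi^0$ be uniform and form $\hat\Lambda$. For $k=0,\dots,k^*$:

1. Compute $f_k$ by (3).
2. Set $\pi^{k+1}\propto\pi^k\exp(\Delta_kf_k)$ with $\Delta_k=M^{k+1}$.
3. Set $w_k(s)=\langle\pi^{k+1}(\cdot|s),f_k(s,\cdot)\rangle$ and compute $v_k$ by (4).

Return $\hat\pi=\pi^{k^*+1}$.

As in Zou et al., this is the KL-proximal form of PPO. Our steps are much larger than theirs, so each policy is nearly greedy for the current critic.

### 5.2 Global Convergence of NPG

**Theorem 9.** Let Assumption 1 hold, let $\varepsilon\in(0,H]$, and put $\eta=\varepsilon/(20H\mathsf C)$. Suppose $\mu$ covers with constant $\mathsf C$ on $\mathcal G$, and $\mu(\mathcal G^c)\le(\eta/H)^2$. Run Algorithm 2 with the parameters of Theorem 6 and
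$$k^*=\lceil H\log(1/\eta)\rceil,\qquad M=(4H+\log A)/\eta .$$
Then $\mathcal R[\pi^*]-\mathcal R[\hat\pi]\le\varepsilon$ with probability at least $0.96$. The number of draws from $\sigma$ is $O(\mathsf C^2AR^2H^4D/\varepsilon^2)$.

Under the condition $P\le c^2\mu_0$ of Zou et al., $\mu=\mu_0$ itself covers with $\mathsf C=c$. Their criterion averages over a stationary distribution, which is at most $c^2\mu_0$. Theorem 9 therefore applies to their criterion using only i.i.d. one-step samples from $\mu_0$ with uniform actions. Combining it with Section 4.1 gives our main result.

**Theorem 10.** Let $K$ be any kernel as in Section 3, let $\mu_0$ be any distribution, and let Assumption 1 hold. For every $\varepsilon\in(0,H]$, Algorithm 2 returns a policy with $\mathcal R[\pi^*]-\mathcal R[\hat\pi]\le\varepsilon$, with probability at least $0.9$, at the following expected cost.

**(a) With resets,** taking $\mu$ from Algorithm 1, the number of samples is at most
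$$\mathrm{poly}(R,A)\,\frac{H^4}{\varepsilon^2}\Big[\mathcal D\Big(\frac{\varepsilon^2}{H^4}\Big)+\log\frac{2H}\varepsilon\Big]\ \le\ \mathrm{poly}(R,A)\,\frac{H^8}{\varepsilon^4}.$$
The number of kernel evaluations and arithmetic operations is polynomial in $R,A,H,1/\varepsilon$.

**(b) Without resets,** taking $\mu=\mu_{\mu_0}$, the number of samples is at most
$$(2HA)^{O(R^2A^2)}\ \varepsilon^{-2}\,\mathcal D(\varepsilon^2/H^4).$$

Any known upper bound on $\mathcal D$, such as $1/\lambda$, may be used in its place.

### 5.3 Lower Bound

**Theorem 11.** Let $A=2$ and $K=K_{\mathcal S}\mathbf 1\{a=a'\}$. Consider either of two kernels:

- a Sobolev kernel $K_{\mathcal S}$ of order $m>d/2$ on $[0,1]^d$, with $\beta=d/(2m)$;
- $K_{\mathcal S}=(1+\mathbf 1\{s=s'\})/2$ on $\{0,1,2,\dots\}$, with $\beta=1$.

There are constants $R_0,c_0>0$, depending only on the kernel, such that the following holds for $R\ge R_0$, $\gamma\ge1/2$ and $\varepsilon\le H/128$. Any algorithm that returns an $\varepsilon$-optimal policy with probability $0.9$, for every $\mu_0$ and every MDP satisfying Assumption 1, needs
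$$c_0\,H^3\varepsilon^{-2}(H^2/\varepsilon)^{2\beta}$$
expected samples on some instance. This holds even if it may query arbitrary state-action pairs adaptively.

**Table 1.** Total samples for fixed $R$ and $A$. The column for Zou et al. sums their batch sizes over $\varepsilon^{-2}$ iterations and omits their horizon and policy-norm factors.

| Setting | Zou et al. (coverage assumed) | Theorem 10(a) | Theorem 11 |
|---|---|---|---|
| Sobolev | $\varepsilon^{-8m/(2m-d)}$ | $H^{4+2d/m}\varepsilon^{-2-d/m}$ | $H^{3+2d/m}\varepsilon^{-2-d/m}$ |
| NTK on $\mathbb S^{d-1}$ | $\varepsilon^{-2d-2}$ | at most $H^8\varepsilon^{-4}$ | not treated |
| Arbitrary bounded kernel | no bound | $H^8\varepsilon^{-4}$ | $H^7\varepsilon^{-4}$ (worst case) |

For Sobolev kernels, Yeh et al. (2023) obtain $\tilde O(H^{7+3d/\nu}\varepsilon^{-2-d/\nu})$ with $\nu=m-d/2$. Their policy is near-optimal at all states simultaneously, which is a stronger requirement than ours.

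## 6 Conclusions

With finitely many actions, a transition operator that maps bounded functions into an RKHS leaves little to explore. Random play is enough for the optimal rate in $\varepsilon$, and polynomially many restart states make all constants polynomial. It remains open to close the factor $H$, and to obtain a polynomial-time algorithm with these rates without resets.

# Appendix

## A Proof of Lemma 2

The first two claims follow from $\operatorname{tr}\Sigma_\sigma\le1$ and $x/(x+\lambda/c)\le cx/(x+\lambda)$.

Let $n(u)$ be the number of eigenvalues of $\Sigma_\sigma$ above $u\in(0,1]$. Viewed in $L_2(\sigma)$, the unit ball of $\mathcal H$ contains an $n(u)$-dimensional ball of radius $\sqrt u$. By volume, covering it at radius $\sqrt u/2$ takes at least $2^{n(u)}$ balls. An $L_\infty$ cover is also an $L_2(\sigma)$ cover, so $n(u)=O(u^{-\beta}\log^{2\kappa}(e/u))$, uniformly in $\sigma$. Finally,
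$$\operatorname{tr}\big(\Sigma_\sigma(\Sigma_\sigma+\lambda)^{-1}\big)=\int_0^1\frac{\lambda\,n(u)}{(u+\lambda)^2}\,du .$$
Splitting the integral at $u=\lambda$ gives the claim. ∎

## B Proof of Theorem 4

Fix $\pi$ and a bounded $e\ge0$, and write $\mu=\mu_{\mu_0}$. Define the bounded function $g\ge0$ by
$$g^2=\sum_{t\ge0}2^{-t-1}U^t(e^2).$$
Then $g^2=\frac12e^2+\frac12U(g^2)$. Together with (1) and Jensen's inequality, this gives
$$e\le\sqrt2\,g,\qquad P(g^2)(s,a)\le2A\,g(s)^2,\qquad g_0:=\int g\,d\mu_0\le\|e\|_\mu.\tag{5}$$

**Step 1: few level sets of $g$ are easy to enter.** For $j\in\mathbb Z$, let $F_j=\{2^j\le g<2^{j+1}\}$ and $p_j=\sup_zP(F_j|z)$. These sets are disjoint. For any finite set of indices and independent random signs $\epsilon_j$,
$$\sum_jp_j^2\le\sum_j\|P\mathbf 1_{F_j}\|_{\mathcal H}^2=\mathbb E\Big\|P\sum_j\epsilon_j\mathbf 1_{F_j}\Big\|_{\mathcal H}^2\le R^2 .$$
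Call level $j$ *heavy* if $p_j>\delta:=1/(128A)$, and *light* otherwise. There are $N\le2^{14}R^2A^2$ heavy levels, say $j_1<\dots<j_N$.

**Step 2: $g$ contracts on the light levels.** Let $F$ be their union. For $y>0$, separate the levels with $2^j\le y$ from the others, on which $g>y$. By (5),
$$P(g\mathbf 1_F)(s,a)\le\delta\sum_{2^j\le y}2^{j+1}+\frac{P(g^2)(s,a)}y\le4\delta y+\frac{2A\,g(s)^2}y .$$
Taking the infimum over $y$ yields
$$P(g\mathbf 1_F)(s,a)\le4\sqrt{2A\delta}\;g(s)=g(s)/2.\tag{6}$$

**Step 3: each heavy level costs a bounded factor.** Let $T_i$ be the first time at which $g(s_t)\ge2^{j_i}$, and let $T_{N+1}=\infty$. Define the finite quantities
$$W_i=\mathbb E\sum_{t<T_i}\gamma^tg(s_t),\qquad O_i=\mathbb E\sum_{t\ge0}\gamma^tg(s_t)\mathbf 1\{s_t\in F_{j_i}\},\qquad Y_i=g_0+\sum_{l<i}O_l .$$
Before time $T_i$, only the heavy levels $j_l$ with $l<i$ can be visited. Split $W_i$ into time zero, later light visits and later heavy visits. By (6), the light visits contribute at most $W_i/2$. Hence $W_i\le Y_i+W_i/2$, that is, $W_i\le2Y_i$.

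The set $F_{j_i}$ is not visited before $T_i$, and $Pg\le\sqrt{2A}\,g$ by (5). Therefore
$$O_i\le2^{j_i+1}H\,\mathbb E\gamma^{T_i}\le2H\,\mathbb E\big[\gamma^{T_i}g(s_{T_i});\,T_i<\infty\big]\le2H\big(g_0+\sqrt{2A}\,W_i\big).$$
It follows that $Y_{i+1}\le(1+2H+4H\sqrt{2A})Y_i\le10HA\,Y_i$. Since $Y_1=g_0$,
$$\mathbb E\sum_t\gamma^te(s_t)\le\sqrt2\,W_{N+1}\le2\sqrt2\,(10HA)^N\|e\|_\mu .\qquad∎$$

## C Proof of Theorem 5

We use the little Grothendieck inequality (Pisier, 2012, Section 5). If $L$ is a bounded linear map from a real $C(\Omega)$ space to a Hilbert space, then
$$\sum_j\|Lv_j\|^2\le\frac\pi2\,\|L\|^2\,\Big\|\sum_jv_j^2\Big\|_\infty .$$
The bounded measurable functions on $\mathcal S$ form such a space, so the inequality applies to $L=P$.

**Step 1: a nuclear-norm bound.** For any states $x_1,\dots,x_N$, let $X:\mathbb R^N\to\mathcal H$ have columns $\psi(x_i)$. We claim that its nuclear norm satisfies
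$$\|X\|_1\le R\sqrt{2N}.\tag{7}$$
Let $e_j\in\mathcal H$ and $u_j\in\mathbb R^N$ be its left and right singular vectors. Put $v_j(s)=\langle e_j,\phi(s)\rangle_{\mathcal H}$. Bessel's inequality gives $\sum_jv_j^2\le1$, so $\sum_j\|Pv_j\|_{\mathcal H}^2\le2R^2$. By (2),
$$\langle e_j,\psi(x)\rangle_{\mathcal H}=Uv_j(x)=\langle\phi(x),Pv_j\rangle_{\mathcal H}.$$
By Cauchy–Schwarz and orthonormality of the $u_j$,
$$\|X\|_1=\sum_j\Big\langle\sum_iu_{ji}\phi(x_i),\,Pv_j\Big\rangle_{\mathcal H}\le\Big(\sum_i\|\phi(x_i)\|_{\mathcal H}^2\Big)^{1/2}\sqrt2\,R .$$
This proves (7).

**Step 2: the list stays short.** Put $\zeta=\tau/\sqrt{N_0}\le\tau/6$ and $n_1=\lceil p^{-1}\log(100(N_0+1))\rceil$. Since $\|\phi\|_{\mathcal H}\le1$, McDiarmid's inequality gives
$$\mathbb P\Big(\|\hat\psi(s)-\psi(s)\|_{\mathcal H}>\frac{1+\sqrt{2u}}{\sqrt\ell}\Big)\le e^{-u}.$$
Take $u=\log(100(N_0+1)n_1)$ and $\ell=\lceil(1+\sqrt{2u})^2/\zeta^2\rceil$. With probability at least $0.99$, every estimate in the run has error at most $\zeta$. The expected cost is $O(N_0n_1\ell)$, as claimed.

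Each appended vector more than doubles $\det(\Gamma/\tau^2)$. Let $\hat X$ have the first $N$ appended vectors as columns. When all estimates are accurate, $\log(1+x^2)\le x$ and (7) give
$$N\log2\le\log\det(\Gamma/\tau^2)\le\frac{\|\hat X\|_1}\tau\le\frac{R\sqrt{2N}}\tau+\frac N6 .$$
Since $\log2-1/6>1/2$, we get $N\le N_0$. Thus the algorithm stops in a round where all tests pass.

**Step 3: the set $\mathcal G$.** Given the list at the start of a round, let $\mathcal G$ consist of the states $s$ such that
$$|\langle\psi(s),g\rangle_{\mathcal H}|\le\sum_i|\langle\psi(x_i),g\rangle_{\mathcal H}|+3\tau\|g\|_{\mathcal H}\quad\text{for all }g\in\mathcal H.\tag{8}$$
This set is measurable because $\mathcal H$ is separable. If $s$ passes its test and all estimates are accurate, then
$$|\langle\hat\psi(s),g\rangle_{\mathcal H}|\le\langle g,\Gamma g\rangle_{\mathcal H}^{1/2}\le\Big(\sum_i\langle\psi(x_i),g\rangle_{\mathcal H}^2\Big)^{1/2}+(\sqrt N\zeta+\tau)\|g\|_{\mathcal H}.$$
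Replacing $\hat\psi(s)$ by $\psi(s)$ costs a further $\zeta\|g\|_{\mathcal H}$, so $s\in\mathcal G$.

If $\mu(\mathcal G^c)>p$ in some round, all $n_1$ draws fall in $\mathcal G$ with probability at most $e^{-pn_1}$. A union bound over rounds costs $0.01$. So with probability at least $0.98$, the final round has $N\le N_0$ and $\mu(\mathcal G^c)\le p$.

**Step 4: iterating (8).** Let $\theta=3\tau R=1/(16A^6)$ and $Qv=\mathbf 1_{\mathcal G}Uv$. For $v\ge0$, apply (8) to $g=Pv$ and use (2):
$$\|Q^2v\|_\infty\le\sum_iU^2v(x_i)+\theta\|v\|_\infty .$$
The definition of $\mu$ gives
$$\int U^tv\,d\mu_0+\sum_iU^tv(x_i)\le(N+1)2^{t+1}\int v\,d\mu.\tag{9}$$
Since $Qv\le Uv$, induction on $L$ shows that for every measurable $E$,
$$\|Q^{2L}\mathbf 1_E\|_\infty\le\sum_{j<L}\theta^j\sum_iU^{2(L-j)}\mathbf 1_E(x_i)+\theta^L\le4(N+1)4^L\mu(E)+\theta^L .$$

Put $B=4A^2$, so that $A^2\theta=B^{-2}$. For every policy and all integers $t,L\ge0$, we claim
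$$\mathbb P(s_t\in E,\ t\le T)\le4(N+1)B^L\mu(E)+B^{-2L}.\tag{10}$$
If $t\ge2L$, condition on time $t-2L$ and apply (1) to the last $2L$ steps. The probability is at most $A^{2L}\|Q^{2L}\mathbf 1_E\|_\infty$, which gives (10). If $t<2L$, apply (1) to all $t$ steps and use (9). The probability is at most $2(N+1)(2A)^t\mu(E)$, which also gives (10).

**Step 5: from sets to functions.** Let $a=\sqrt{N+1}\,\|e\|_\mu$. If $a=0$, let $L\to\infty$ in (10). Otherwise, note that $(N+1)\mu(e>y)\le a^2/y^2$. Integrate $\mathbb P(e(s_t)>y,\ t\le T)$ over $y$. On $[0,a]$ bound it by one, and on $[aB^{3L/2},aB^{3(L+1)/2})$ use (10) with this $L$. The result is
$$\mathbb E[e(s_t);\,t\le T]\le a+a\,(4+B^{3/2})\sum_{L\ge0}B^{-L/2}\le(9+16A^3)\,a\le25A^3a .$$
Multiplying by $\gamma^t$ and summing over $t$ completes the proof. ∎

## D Proof of Theorem 6

Write $\Sigma=\Sigma_\sigma$ and $\Lambda=\Sigma+\lambda I$. Since $\mathbb E\|\Lambda^{-1/2}K_z\|_{\mathcal H}^2\le D$ and $\|K_z\|_{\mathcal H}\le1$,
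$$\mathbb E\|\Lambda^{-1/2}(\hat\Sigma-\Sigma)\|_{\rm HS}^2\le D/n_{\rm pre}\le\lambda/200 .$$
By Markov's inequality, this Hilbert–Schmidt norm is at most $\sqrt\lambda/2$ with probability at least $0.98$. Condition on such a preconditioner. Then $\hat\Lambda\succeq\Lambda/2$, so
$$\|\hat\Lambda^{-1}x\|_\sigma\le\|\Lambda^{1/2}\hat\Lambda^{-1}x\|_{\mathcal H}\le2\|\Lambda^{-1/2}x\|_{\mathcal H}\quad\text{for all }x\in\mathcal H.\tag{11}$$

Let $g_0=r$, and $g_k=\gamma P(v_{k-1}-v_{k-2})$ for $k\ge1$. Then
$$\|g_k\|_{\mathcal H}\le R\gamma^k,\qquad \sum_{j\le k}g_j=r+\gamma Pv_{k-1}.$$
Given the past, the increment $f_k-f_{k-1}$ has mean $\hat\Lambda^{-1}\Sigma g_k$. Write the increment as $g_k+B_k+W_k$, where $W_k$ has conditional mean zero and
$$B_k=\hat\Lambda^{-1}(\Sigma-\hat\Sigma-\lambda I)g_k .$$

By (11), $\|B_k\|_\sigma\le3\sqrt\lambda R\gamma^k$. Also, $\|\max_a|g|\|_\mu\le\sqrt A\|g\|_\sigma$ for every function $g$. Hence
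$$\Big\|\sum_k\max_a|B_k|\Big\|_\mu\le3\sqrt{A\lambda}\,RH=\eta/2 .$$

The labels at step $k$ are bounded by $\gamma^k$, so (11) gives
$$\sum_k\mathbb E\|W_k\|_\sigma^2\le\sum_k\frac{4\gamma^{2k}D}{n^{(k)}}\le\frac{\eta^2}{800A}.$$
For each $z$, the partial sums of $W_k(z)$ form a martingale. Apply Doob's $L_2$ inequality at each $z$ and integrate:
$$\mathbb E\Big\|\max_{k\le k^*}\max_a\Big|\sum_{j\le k}W_j\Big|\Big\|_\mu^2\le\frac{\eta^2}{200}.$$
This norm exceeds $\eta/2$ with probability at most $0.02$. Adding the two bounds proves $\|\xi\|_\mu\le\eta$ with probability at least $0.96$. The count of draws follows from $\sum_k\gamma^k\le H$. ∎

## E Proofs of Lemmas 7 and 8

**Proof of Lemma 7.** Fix a state. Put $\delta_k=\mathcal Bv_{k-1}-v_{k-1}$ and $d_k=v_k-v_{k-1}$. We have $|\delta_0|\le1$. Suppose that $|\delta_k|\le\gamma^k+\chi$.

The interval $[\delta_k-\chi,\delta_k+\chi]$ contains $w_k-v_{k-1}$ and meets $[-\gamma^k,\gamma^k]$. It therefore contains the projection $d_k$ of $w_k-v_{k-1}$ onto $[-\gamma^k,\gamma^k]$. Thus $|\delta_k-d_k|\le\chi$.

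Since $\mathcal B$ is a $\gamma$-contraction and $\|d_k\|_\infty\le\gamma^k$,
$$|\delta_{k+1}|\le|\mathcal Bv_k-\mathcal Bv_{k-1}|+|\delta_k-d_k|\le\gamma^{k+1}+\chi .\qquad∎$$

**Proof of Lemma 8.** Unroll the Bellman equation up to the exit time $T$:
$$(V^\pi-v)(s)=\mathbb E^\pi_s\Big[\sum_{t<T}\gamma^t(\mathcal T^\pi v-v)(s_t)+\gamma^T(V^\pi-v)(s_T)\Big],$$
where the last term is zero if $T=\infty$. Since $|V^\pi-v|\le2H$,
$$\pm(V^\pi-v)(s)\le\mathbb E_s^\pi\sum_{t\le T}\gamma^t\,(e+2H\mathbf 1_{\mathcal G^c})(s_t).$$
The right side is nonnegative. Integrate against $\mu_0$ and apply Definition 3. ∎

## F Proofs of Theorems 9 and 10

**Proof of Theorem 9.** We have $\pi^{k+1}\propto\exp(\Delta_k\tilde f_k)$, where $\tilde f_k=f_k+\sum_{j<k}M^{j-k}f_j$. Since $|f_j|\le H+\xi$ and $M\ge4$,
$$|\tilde f_k-f_k|\le2(H+\xi)/M .$$
A softmax with inverse temperature $\Delta$ attains the maximum up to $(\log A)/\Delta$. Therefore
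$$0\le\max_af_k-w_k\le\frac{\log A+4H+4\xi}M\le\eta+\xi .$$
It follows that $|w_k-\mathcal Tv_{k-1}|\le\chi:=\eta+2\xi$ for all $k\le k^*$.

Let $v=v_{k^*-1}$. By Lemma 7 and $\gamma^{k^*}\le\eta$, we have $|\mathcal Tv-v|\le\eta+\chi$. Moreover,
$$\mathcal T^{\pi^*}v\le\mathcal Tv,\qquad \mathcal T^{\hat\pi}v\ge w_{k^*}-\xi\ge\mathcal Tv-\chi-\xi .$$
So both $\mathcal T^{\pi^*}v-v$ and $v-\mathcal T^{\hat\pi}v$ are at most $e:=3\eta+5\xi$.

On the event of Theorem 6, $\|e\|_\mu\le8\eta$. Applying Lemma 8 to $\pi^*$ and to $\hat\pi$ gives
$$\mathcal R[\pi^*]-\mathcal R[\hat\pi]\le2H\mathsf C\,(8\eta+2\eta)=\varepsilon .$$
The number of draws is that of Theorem 6. ∎

**Proof of Theorem 10.** Each transition $(z,s')$ with $z\sim\sigma$ costs $O(1)$ samples in expectation. By Lemma 2, we may take
$$D=O(\mathsf C^2AR^2)\,\mathcal D(\varepsilon^2/H^4).$$
For (b), apply Theorem 9 with the constant of Theorem 4 and $\mathcal G=\mathcal S$. For (a), run Algorithm 1 with $p=(\eta/H)^2$ and then apply Theorem 9. The constant of Theorem 5 is known in advance, so $p$ is well defined. The total failure probability is at most $0.06$.

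For the running time, every element of $\mathcal H$ used by the algorithms is a linear combination of polynomially many vectors $K_z$. The inverses of $\Gamma$ and $\hat\Lambda$ are applied through Gram matrices. The values $v_k(s)$ and $\pi^{k+1}(\cdot|s)$ are computed from $f_0(s,\cdot),\dots,f_k(s,\cdot)$ by $k+1$ updates at that state. ∎

## G Proof of Theorem 11

**Step 1: the instances.** Let $\delta=64\varepsilon/H^2\le1/(2H)$. We use a state $s_\perp$, a function $\varphi:\mathcal S\to[0,1]$ with $\varphi(s_\perp)=0$, and bumps $u_1,\dots,u_J$ with values in $[0,1]$. The bumps have disjoint supports inside $\{\varphi=1\}$, and $u_j(x_j)=1$ at some point $x_j$.

- For the discrete kernel, take $s_\perp=0$, $\varphi=1-\mathbf 1_{\{0\}}$, $u_j=\mathbf 1_{\{j\}}$ and $J=\lfloor\delta^{-2}\rfloor$.
- For the Sobolev kernel, take $s_\perp=(1,\dots,1)$ and a fixed smooth $\varphi$ equal to one on $[0,\frac12]^d$. Split this cube into $J=\lfloor\delta^{-1/m}\rfloor^d$ cubes of side $h$, and place a rescaled smooth bump in each. Any subsum of the bumps has Sobolev norm $O(h^{-m})=O(1/\delta)$. This follows by scaling for integer orders and by interpolation otherwise.

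In both cases $J\ge c\,\delta^{-2\beta}$, and $\delta$ times any subsum of the bumps has bounded RKHS norm.

For $\theta\in\{1,2\}^J$, put
$$q_\theta(s,a)=\gamma\varphi(s)+\delta\sum_ju_j(s)\mathbf 1\{a=\theta_j\}.$$
Let $r=\varphi$, and let $\mu_0$ be uniform on $\{x_1,\dots,x_J\}$. From $(s,a)$, the next state is drawn from $\mu_0$ with probability $q_\theta(s,a)$, and is $s_\perp$ otherwise. Then
$$Pv=v(s_\perp)+q_\theta\cdot\Big(\int v\,d\mu_0-v(s_\perp)\Big),$$
so Assumption 1 holds with a constant $R_0$. The state $s_\perp$ is absorbing and has zero reward.

**Step 2: the loss of a policy.** Let $w=J^{-1}\sum_j(1-\pi(\theta_j|x_j))$. Then $\mathcal R[\pi]=\big(1-\gamma(\gamma+\delta(1-w))\big)^{-1}$. Since $1-\gamma^2\le2/H$ and $\gamma\ge1/2$,
$$\mathcal R[\pi^*]-\mathcal R[\pi]\ge\gamma\delta wH^2/4\ge8\varepsilon w.\tag{12}$$

**Step 3: testing.** Draw $\theta$ uniformly. Suppose the algorithm makes at most $n$ queries in expectation on each instance. Let $\mathbb P_{j,a}$ be the law of its transcript given $\theta_j=a$, and let $n_j$ count its queries in the support of $u_j$.

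Only these queries are affected by $\theta_j$. Each contributes Kullback–Leibler divergence at most $4H\delta^2$, because the two Bernoulli parameters lie in $[\frac12,1-\frac1{2H}]$ and differ by at most $\delta$. Convexity and the chain rule give
$$\sum_j\mathrm{KL}(\mathbb P_{j,1}\|\mathbb P_{j,2})\le4H\delta^2\sum_j\mathbb E_{j,1}n_j\le8H\delta^2n .$$

Suppose $n\le J/(16H\delta^2)$. By Pinsker's and Jensen's inequalities, the average over $j$ of the total variation distance between $\mathbb P_{j,1}$ and $\mathbb P_{j,2}$ is at most $1/2$. Hence the output policy has $\mathbb Ew\ge1/4$. Since $w\le1$, this implies $\mathbb P(w>1/8)\ge1/7$.

By (12), the algorithm then fails with probability at least $1/7>0.1$ on some instance. A successful algorithm must therefore have
$$n>\frac J{16H\delta^2}\ge c_0\,H^3\varepsilon^{-2}(H^2/\varepsilon)^{2\beta}.\qquad∎$$
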